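# Local Riemannian Updates Find the Leading Eigenvector from a Perturbed Warm Start: A Sharp Threshold for Analytic Relative Errors in the Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian methods for distributed PCA save communication by taking many local steps between synchronizations. Their linear convergence proofs apply near the leading eigenvector, a region that a single machine cannot locate when its sampling error exceeds the eigengap. We remove this restriction for the full-gradient updates of CEDRE (Huang & Pan, 2020), with the local phase shortened by a fractional power of a logarithm. Suppose every local covariance matrix is within $\nu$ of the pooled one. From one machine's eigenvector, perturbed once by Gaussian noise, the method reaches eigenvalue error $\varepsilon\le\nu$ in $\tilde O(\nu/\varepsilon)$ rounds with high probability. No eigengap is needed, and all three aggregation rules of CEDRE are covered.

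The proof rests on a general theorem for the randomly started power method, on matrices with spectrum in $[1/2,1]$ or from a warm start. The error in each step may be nonlinear, time-varying and far larger than the gap. It must be analytic, and at most $\gamma$ times the residual, on a complex neighborhood of constant radius. If $\gamma=O(1/\sqrt{\log(d/\varepsilon)})$ with a small enough constant, the rate of the exact method is retained. The dependence on the dimension $d$ is sharp: above this threshold, linear errors fixed in advance can slow the method by a factor $d^{\Omega(\gamma^2)}$.

## 1. Introduction

When data are spread over many machines, the cost of computing their leading principal component is dominated by communication. Huang & Pan (2020) proposed CEDRE, in which each machine takes many corrected gradient steps on the hypersphere before the results are merged. Let $\nu$ bound the difference between the local and pooled covariance matrices, and let $\lambda$ and $\delta$ be the leading eigenvalue and the eigengap. Their analysis gives a linear rate governed by $\nu/\delta$.

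That analysis does not determine whether the method finds the right eigenvector. It uses a gradient domination inequality, which fails at every other eigenvector. For the two averaging rules, it also assumes that all local outputs are already close to the solution, and for sign-fixed averaging it loses a factor $\lambda/\delta$. A local warm start does not settle the matter. When $\nu\gg\delta$, many saddle points may lie between the warm start and the solution.

The difficulty is common to inexact eigensolvers. A random vector has a component of order $d^{-1/2}$ along the leading eigenvector. The theory of the noisy power method protects this component by requiring the error along it to be of order $\text{gap}/\sqrt d$ (Hardt & Price, 2014). The error caused by local steps is proportional to the residual, and can overwrite that component in every round.

We show that the component need not be protected if the error depends analytically on the iterate. Our contributions are as follows.

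- **Relative errors.** Analytic errors up to a small multiple of $1/\sqrt{\log(d/\varepsilon)}$ times the residual preserve the gap-free rate of the randomly started power method. The initial Rayleigh quotient must be at least half the leading eigenvalue (Theorem 1).
- **Sharpness.** For larger relative errors $\gamma$, constant accuracy can require $d^{\Omega(\gamma^2)}\log d$ steps (Theorem 2).
- **Distributed PCA.** An epoch of CEDRE is a power step with an analytic relative error, and averaging cancels the first-order effect of the local data. With full local gradients, a slightly shortened local phase and a perturbed warm start, this gives $\tilde O(\nu/\varepsilon)$ rounds for every aggregation rule (Theorem 3).

We treat one eigenvector, and our constants are large. Theorem 3 concerns local-update methods. Accelerated double-loop methods use fewer rounds, as discussed in Section 5.

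## 2. Preliminaries

### 2.1. Problem Setting

Each of $K$ machines holds $n$ vectors in $\mathbb R^d$, $d\ge2$, with second-moment matrix $A_k$. Let $\hat A=\frac1K\sum_kA_k$ have leading eigenvalue $\lambda$, unit leading eigenvector $v$ and eigengap $\delta\ge0$. Our only assumption on the data is

$$\|A_k-\hat A\|\le\nu\quad\text{for all }k.\tag{1}$$

Suppose the squared norms are at most $b$, the data are i.i.d. or randomly partitioned, and $n\ge\log(2Kd/p)$. Then (1) holds with probability $1-p$ for $\nu=O(b\sqrt{\log(Kd/p)/n})$. This follows from Tropp (2012) and Gross & Nesme (2010); see Lemmas 3 and 9 of Huang & Pan (2020).

We write $\mathsf N(x)=x/\sqrt{x^\top x}$ for normalization, $P_w=I-ww^\top$ for the tangent projector and $R_w$ for the exponential map. Appendix A extends them to the complex hypersphere $\mathcal M_{\mathbb C}=\{w\in\mathbb C^d:w^\top w=1\}$. Transposes involve no conjugation, and $\|\cdot\|$ is the Hermitian norm or its operator norm.

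### 2.2. Local Riemannian Updates

Machine 1 computes a unit leading eigenvector $u$ of $A_1$, draws $g\sim N(0,I_d)$, and sets $\tilde w_0=\mathsf N(u+\sigma g)$. In epoch $s$, the machines jointly compute $\hat A\tilde w_s$. Machine $k$ then starts at $w_0=\tilde w_s$ and takes $m$ steps

$$w_{j+1}=R_{w_j}\Big(\eta P_{w_j}\big[A_kw_j-P_{\tilde w_s}(A_k-\hat A)\tilde w_s\big]\Big).\tag{2}$$

The outputs $w^1,\dots,w^K$ are merged into $\tilde w_{s+1}$ by one of three rules.

- **Option I.** Select one output at random, independently of $g$.
- **Option II.** Normalize $\sum_k\operatorname{sign}((w^k)^\top w^1)\,w^k$.
- **Option III.** Return $\bar w_K$, where $\bar w_1=w^1$ and $\bar w_k=R_{\bar w_{k-1}}\big(\frac1kR^{-1}_{\bar w_{k-1}}(w^k)\big)$.

An epoch costs $O(1)$ rounds and $O(1)$ vectors per machine. The updates and rules are those of CEDRE, but we use the last iterate and no restarts.

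Some perturbation of the warm start is necessary. If all $A_k$ are diagonal and machine 1 ranks the coordinates incorrectly, then $u$ is a suboptimal fixed point.

## 3. The Power Method with Relative Errors

Let $G$ be symmetric, with $0\preceq G\preceq I$ and $Gv=v$ for a unit vector $v$. Put $W=I-G$. The suboptimality and the residual are

$$e(x)=\frac{x^\top Wx}{x^\top x},\qquad h(x)=Gx-(1-e(x))x=e(x)x-Wx.$$

**Definition 1.** Let $\gamma\le1/4$, $0<r\le1$ and $0<e_*\le1/2$. Let $\mathcal U$ be the set of points of $\mathcal M_{\mathbb C}$ at distance less than $r$ from some real unit vector $u$ with $e(u)\le e_*$. A map $\zeta:\mathcal U\to\mathbb C^d$ is a *$(\gamma,r,e_*)$-regular error* if it is holomorphic, is real at real points, and satisfies

$$\|\zeta(w)\|\le\gamma\|h(w)\|\quad\text{for all }w\in\mathcal U.$$

For example, $\zeta(w)=Bh(w)$ is regular for every real matrix $B$ with $\|B\|\le\gamma$.

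Extend $\zeta$ by $\zeta(x)=\sqrt{x^\top x}\,\zeta(\mathsf N(x))$. Given regular errors $\zeta_0,\zeta_1,\dots$ independent of $g\sim N(0,I_d)$, we study

$$x_0=\bar x+\sigma g,\qquad x_{t+1}=f_t(x_t):=Gx_t+\zeta_t(x_t),\tag{3}$$

where $\|\bar x\|\le1$ and $0<\sigma\le1$. Write $w_t=\mathsf N(x_t)$, $e_t=e(w_t)$, $h_t=h(w_t)$ and $\Sigma_t=\sum_{j<t}e_j$. For $\varepsilon,p\in(0,1/2]$, set

$$\ell=\log(1/\varepsilon),\qquad L=\log\frac d{\sigma\varepsilon p}.$$

In this section and Appendix B, $c$ and $C$ denote positive constants that depend only on $r$.

**Lemma 1.** *If $e_0\le e_*$, then for all $j$,*

$$\|h_j\|^2\le e_j,\qquad e_j-e_{j+1}\ge\tfrac13\|h_j\|^2,\qquad\|w_{j+1}-w_j\|\le5\|h_j\|.$$

*If also $e_t>\varepsilon$, then $\sum_{j<t}\|h_j\|^2/e_j\le3\ell$ and $\|x_t\|\le\|x_0\|\exp(-\frac38\Sigma_t+\ell)$.*

A slow trajectory therefore shrinks. The next lemma shows that its derivative with respect to the starting point shrinks much less.

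**Lemma 2.** *If $e_0\le e_*$, $e_t>\varepsilon$ and $\gamma^2(\Sigma_t+\ell)\le c$, then*

$$\|\nabla_{x_0}(v^\top x_t)\|\ge\exp(-\Sigma_t/8-C\ell).$$

Hence slow trajectories are very sensitive to their starting point. Analyticity makes such sensitivity rare.

**Lemma 3.** *Let $\gamma\le c$ and $T\ge1$. Outside an event of probability $3p$, we have $\|g\|\le\sqrt{d/p}$ and, whenever $t\le T$, $e_0\le e_*$ and $e_t>\varepsilon$,*

$$\max_i\|\partial x_t/\partial g_i\|\le\|x_t\|\exp\big(\Sigma_t/8+C(L+\log T)\big).$$

**Theorem 1.** *If the errors are $(\gamma,r,e_*)$-regular with $\gamma\le c/\sqrt L$, then for $T\ge CL/\varepsilon$,*

$$\Pr(e_0\le e_*\text{ and }e_T>\varepsilon)\le p.$$

*In particular, if $G\succeq I/2$ and $e_*=1/2$, a uniformly random start reaches $e_T\le\varepsilon$ in $O(\varepsilon^{-1}\log(d/(\varepsilon p)))$ steps with probability at least $1-p$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\le1/4$ and $\gamma^2\log d\ge C$. Then there exist $G$ with $I/2\preceq G\preceq I$ and $\|G\|=1$, and fixed real matrices $B_t$ with $\|B_t\|\le\gamma$, such that the errors $\zeta_t=B_th$ and a uniformly random start give*

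$$\Pr\big(e_t>1/4\text{ for all }t\le d^{c\gamma^2}\log d\big)\ge0.9.$$

For fixed accuracy and confidence, the largest relative error that always preserves the $O(\log d)$ iteration count is thus $\Theta(1/\sqrt{\log d})$.

**Remark:** A size bound along the trajectory is not enough. Let $G$ have the eigenvalue $1$ once, with the other eigenvalues split evenly between $1/2$ and $3/4$. At a random $w$, the residual has norm about $1/8$. The error $-(v^\top w)v$ then has relative size $O(d^{-1/2})$ and sends the iterate into $v^\perp$, where exact steps keep it forever.

## 4. Convergence Analysis for Distributed PCA

Fix $\bar\lambda\ge\max(\lambda,\nu)$ and $\eta\le1/\bar\lambda$. We apply Section 3 with

$$\tau=\eta m,\qquad V=\eta(\lambda I-\hat A),\qquad G=(I-V)^m.$$

In this section and Appendix C, constants are absolute. For a small constant $c_1$, let

$$\Omega=\{\tilde w\in\mathcal M_{\mathbb C}:\|\tilde w\|<2,\ \|W^{1/2}\tilde w\|<c_1\}.$$

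Let $\Phi(\tilde w,E)$ be the output of (2) from $\tilde w$ when $A_k=\hat A+E$.

**Lemma 4.** *Let $\tilde w\in\Omega$, and let $E$ be a complex matrix with $\tau\|E\|\le c_1$. Then:*

1. *$\|\Phi(\tilde w,E)-\tilde w\|\le C\|h(\tilde w)\|$.*
2. *$\|\Phi(\tilde w,0)-\mathsf N(G\tilde w)\|\le C\|h(\tilde w)\|/m$.*
3. *If $\tilde w$ and $E$ are real, then $\|V^{1/2}\Phi(\tilde w,E)\|^2\le Ce(\tilde w)/m$.*

**Lemma 5.** *Let $\tau\nu$ and $1/m$ be below a small constant, and put $r=c_1/2$ and $e_*=c_1^2/4$. On $\{e\le e_*\}$, an epoch has the form $\tilde w_{s+1}=\mathsf N(G\tilde w_s+\zeta_s(\tilde w_s))$, where $\zeta_s$ is $(\gamma,r,e_*)$-regular with*

$$\gamma=\begin{cases}C(\tau\nu+1/m)&\text{for Option I},\\ C((\tau\nu)^2+1/m)&\text{for Options II and III}.\end{cases}$$

*Moreover, $\lambda-\tilde w_{s+1}^\top\hat A\tilde w_{s+1}\le Ce(\tilde w_s)/\tau$.*

**Theorem 3.** *Assume (1). Let $0<\varepsilon\le\nu$, $0<p\le1/2$ and $\bar L=\log(d\bar\lambda/(\varepsilon p))$. Put $\alpha=1/2$ for Option I and $\alpha=1/4$ for Options II and III. There are absolute constants $c,C>0$ such that, if*

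$$\eta\le\frac1{\bar\lambda},\qquad m\ge\frac{\sqrt{\bar L}}c,\qquad\eta m=\frac c{\nu\bar L^{\alpha}},\qquad\sigma^2=\frac{p\nu}{8d\bar\lambda},$$

*then with probability at least $1-p$,*

$$\lambda-\tilde w_s^\top\hat A\tilde w_s\le\varepsilon\quad\text{for all }s\ge C\frac\nu\varepsilon\bar L^{1+\alpha}.$$

*If $0<\delta\le\nu$ and $\varepsilon=\delta/4$, then on the same event, for every $\varepsilon'\in(0,1)$,*

$$1-(v^\top\tilde w_s)^2\le\varepsilon'\quad\text{for all }s\ge C\frac\nu\delta\bar L^\alpha\Big(\bar L+\log\frac1{\varepsilon'}\Big).$$

The case $\delta>\nu$ is covered by enlarging $\nu$. For the data models of Section 2.1, the number of rounds is therefore $\tilde O(1+b/(\delta\sqrt n))$. The vector $u$ need not be correlated with $v$. Averaging incurs no factor $\lambda/\delta$, and its bound is better than the bound for random selection.

## 5. Related Work

**Distributed PCA.** Besides CEDRE, local updates appear in local power iterations (Li et al., 2021). Garber et al. (2017) combine shift-and-invert with accelerated preconditioned linear solves and need $\tilde O(\sqrt{\nu/\delta})$ rounds when $\nu\ge\delta$. We do not improve that count. Theorem 3 shows that the single-loop Riemannian method attains the rate put forward by Huang & Pan (2020), up to logarithms, without starting near the solution.

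**Inexact eigensolvers.** Hardt & Price (2014) control arbitrary errors through bounds involving the gap and the initial overlap. Aguié et al. (2026) give tight noise conditions for the accelerated method. Errors of the form $B_th$ are the standard model for preconditioned eigensolvers (Knyazev & Neymeyr, 2003; Argentati et al., 2017). That theory allows any $\gamma<1$, but identifies the limit only when the initial Rayleigh quotient is already beyond the second eigenvalue. Alimisis et al. (2024) replace this requirement by an angle condition, for a fixed positive definite preconditioner.

**Saddle points.** Randomly started gradient descent almost surely avoids strict saddles (Lee et al., 2016), but may take exponential time (Du et al., 2017). Jin et al. (2017) obtain fast escape by injecting noise near each saddle. Here noise is added only at the start.

**Techniques.** Lemma 2 adapts the Dirichlet quotient method for backward uniqueness (Agmon & Nirenberg, 1967). Lemma 3 adapts Yomdin's (1987) reparametrization of curves, using the decrease of the objective to avoid coverings of the ambient space. The transfer between modes in Theorem 2 is in the spirit of the counterexample of Pliś (1963).

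## 6. Conclusion

We determined, up to a constant, how large an analytic relative error the randomly started power method can tolerate at fixed accuracy. This yields a gap-free guarantee for local Riemannian updates from a perturbed warm start. Theorem 2 concerns the general error model, so it does not show that CEDRE itself needs the shorter local phase. That question, mini-batch updates and several eigenvectors are not resolved here.

## References

- Agmon, S. and Nirenberg, L. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.
- Aguié, P., Even, M., and Massoulié, L. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- Alimisis, F., Kressner, D., Shao, N., and Vandereycken, B. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.
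- Argentati, M., Knyazev, A., Neymeyr, K., Ovtchinnikov, E., and Zhou, M. Convergence theory for preconditioned eigenvalue solvers in a nutshell. *Found. Comput. Math.*, 2017.
- Du, S., Jin, C., Lee, J., Jordan, M., Póczos, B., and Singh, A. Gradient descent can take exponential time to escape saddle points. *NIPS*, 2017.
- Garber, D., Shamir, O., and Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.
- Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NIPS*, 2014.
- Huang, L.-K. and Pan, S. J. Communication-efficient distributed PCA by Riemannian optimization. *ICML*, 2020.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. How to escape saddle points efficiently. *ICML*, 2017.
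- Knyazev, A. and Neymeyr, K. A geometric theory for preconditioned inverse iteration III. *Linear Algebra Appl.*, 2003.
- Lee, J., Simchowitz, M., Jordan, M., and Recht, B. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- Li, X., Wang, S., Chen, K., and Zhang, Z. Communication-efficient distributed SVD via local power iterations. *ICML*, 2021.
- Pliś, A. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci.*, 1963.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Yomdin, Y. Volume growth and entropy. *Israel J. Math.*, 1987.

## A. Riemannian Operators on the Complex Hypersphere

We use principal square roots. The map $\mathsf N$ is holomorphic with bounded derivative where $\|x\|\le4$ and $|x^\top x-1|\le1/2$. For $w\in\mathcal M_{\mathbb C}$ and $w^\top\xi=0$, define

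$$R_w(\xi)=\cos\big(\sqrt{\xi^\top\xi}\big)w+\frac{\sin\sqrt{\xi^\top\xi}}{\sqrt{\xi^\top\xi}}\,\xi,\qquad R_w^{-1}(u)=\frac{\arccos(w^\top u)}{\sqrt{1-(w^\top u)^2}}\,P_wu.$$

The first expression is entire and lies in $\mathcal M_{\mathbb C}$. The scalar in the second extends holomorphically across $w^\top u=1$.

For $u,w\in\mathcal M_{\mathbb C}$ we have $w^\top u=1-\frac12(u-w)^\top(u-w)$. So nearby points of norm at most $3$ satisfy, uniformly in $k\ge1$,

$$R_w\big(\tfrac1kR_w^{-1}(u)\big)=w+\tfrac1k(u-w)+\tfrac1kO(\|u-w\|^2).\tag{4}$$

Cauchy's estimates and Markov's polynomial inequality extend to vector-valued functions by testing against unit vectors. They introduce no dependence on $d$.

## B. Proof for Section 3

### B.1. Proof for Lemma 1

*Proof.* Drop the index $j$. Since $0\preceq W\preceq I$, we have $\|h\|^2=w^\top W^2w-e^2\le e-e^2\le1/4$.

Write $f(w)=(1-e)w+\xi$ with $\xi=h+\zeta$. Using $(e-W)w=h$, $w^\top h=0$ and $e-W\succeq-(1-e)I$,

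$$(e-e_{j+1})\|f(w)\|^2=f(w)^\top(e-W)f(w)\ge(1-e)\big(2h^\top\xi-\|\xi\|^2\big)=(1-e)\big(\|h\|^2-\|\zeta\|^2\big).$$

Also,

$$\tfrac38\le1-e-\gamma\|h\|\le\|f(w)\|\le1-\tfrac e2+\gamma\|h\|\le\tfrac98.\tag{5}$$

These give $e-e_{j+1}\ge\|h\|^2/3$, so the trajectory stays in $\{e\le e_*\}$. Moreover, $\|w_{j+1}-w\|\le2\|\xi\|/(1-e)\le5\|h\|$.

If $e_t>\varepsilon$, then

$$\sum_{j<t}\|h_j\|^2/e_j\le3\sum_{j<t}\log(e_j/e_{j+1})\le3\ell.$$

Hence $\sum_{j<t}\|h_j\|\le(\Sigma_t+3\ell)/2$. Multiplying the bounds $\|f_j(w_j)\|\le\exp(-e_j/2+\|h_j\|/4)$ from (5) proves the last claim. □

### B.2. Proof for Lemma 2

We first convert the size bound on the error into a bound on its variation.

**Lemma 6.** *Let $u$ be a real unit vector with $e=e(u)\le e_*$. Put $h=h(u)$ and $[\xi]=\|W\xi\|+(e+\|h\|)\|\xi\|$. For complex $\xi$ with $\|\xi\|\le r/20$,*

$$|e(u+\xi)-e|+\|h(u+\xi)-h\|\le C[\xi],\qquad\|\zeta(u+\xi)-\zeta(u)\|\le C\gamma[\xi].$$

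*Proof.* The first bound holds for $\|\xi\|\le r/10$, by the identities

$$e(u+\xi)-e=\frac{-2h^\top\xi+\xi^\top(W-e)\xi}{(u+\xi)^\top(u+\xi)},$$

$$h(u+\xi)-h=(e-W)\xi+\big(e(u+\xi)-e\big)(u+\xi).$$

For the second, let $\rho=r/(10\|\xi\|)\ge2$. The map $z\mapsto\zeta(u+z\xi)$ is holomorphic on $|z|\le\rho$. There its norm is at most $\gamma(\|h\|+C\rho[\xi])\le C\gamma\rho[\xi]$. Cauchy's estimate gives the claim. □

*Proof of Lemma 2.* **Scales.** Put $\kappa=1/1280$ and define

$$\theta_0=e_0,\qquad\theta_{j+1}=\max\Big\{e_{j+1},\frac{\theta_j}{1+\kappa\theta_j}\Big\},\qquad\Delta_j=\theta_j-\theta_{j+1},\qquad a_j=\theta_j+\|h_j\|.$$

Then $\theta_j\ge e_j$, $0\le\Delta_j\le\kappa\theta_j^2$, $a_j^2\le4\theta_j$ and $\sum_{j<t}\Delta_j/\theta_j\le\ell$. Whenever $\theta_{j+1}\ne e_{j+1}$, we have $\kappa\theta_{j+1}=\Delta_j/\theta_j$. Together with Lemma 1, this gives

$$\sum_{j\le t}\theta_j\le\Sigma_t+C\ell,\qquad\mathcal A:=\sum_{j<t}\frac{a_j^2}{\theta_j}\le2\Sigma_t+C\ell.\tag{6}$$

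**The adjoint recursion.** By Lemma 6, $\|D\zeta_j(w_j)\xi\|\le\gamma'\|(W+a_j)\xi\|$ with $\gamma'=C\gamma$. Thus $D\zeta_j(w_j)^\top=(W+a_j)Z_j$ for some $Z_j$ with $\|Z_j\|\le\gamma'$. The gradient to be bounded is $y_0$, where

$$y_t=v,\qquad y_j=Gy_{j+1}+(W+a_j)Z_jy_{j+1}.$$

Define

$$\psi_j=(W+\theta_j)^{-1}y_j,\qquad\Lambda_j=\psi_j^\top W\psi_j/\|\psi_j\|^2.$$

We show by backward induction that $\Lambda_j\le\theta_j/32$. This holds at $j=t$, where $\Lambda_t=0$.

**One step.** Assume the claim for all indices above $j$, and scale so that $\psi=\psi_{j+1}$ is a unit vector. Write $\Lambda=\Lambda_{j+1}$, $Q=W-\Lambda$ and $\omega_j=\|Q\psi\|$, and drop the index $j$ from scalars. Then $\omega^2\le\Lambda\le\theta$ and $\|y_{j+1}\|\le\omega+2\theta$. We have $\psi_j=G\psi+\phi+\phi'$, where

$$\phi=(W+\theta)^{-1}(W+a)Z_jy_{j+1},\qquad\phi'=-\Delta(W+\theta)^{-1}G\psi.$$

The spectral theorem gives

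$$\|\phi'\|\le\frac\Delta\theta\le\sqrt{\kappa\Delta},\qquad\|\phi\|\le\gamma'\frac a\theta(\omega+2\theta)\le6\gamma',\qquad\phi^\top W\phi\le10\gamma'^2(\omega+2\theta)^2.$$

The last bound uses $(x+a)^2/(x+\theta)\le10$ on $[0,1]$. Since $\|(W+\theta)^{-1}Q\psi\|\le\min(1,\omega/\theta)$, we also have

$$|(G\psi)^\top Q\phi|\le\gamma'\big(\omega+a\min(1,\omega/\theta)\big)(\omega+2\theta)\le\gamma'(\omega^2+5a\omega).$$

Finally, $\psi^\top Q\psi=0$ implies

$$(G\psi)^\top Q(G\psi)=-\psi^\top Q^2(2-W-\Lambda)\psi\le-\omega^2/2.$$

Expanding $\psi_j^\top Q\psi_j$ and applying Young's inequality, we obtain for small $\gamma'$

$$\begin{aligned}\psi_j^\top Q\psi_j&\le-\tfrac12\omega^2+2\gamma'(\omega^2+5a\omega)+2\omega\|\phi'\|+2\phi^\top W\phi+2\|\phi'\|^2\\&\le-\tfrac18\omega^2+360\gamma'^2a^2+10\kappa\Delta.\end{aligned}$$

As $1/2\le\|\psi_j\|^2\le2$, it follows that

$$\Lambda_j\le\Lambda_{j+1}-\omega_j^2/16+720\gamma'^2a_j^2+20\kappa\Delta_j.\tag{7}$$

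Summing from $j$ to $t-1$ gives $\Lambda_j\le(720\gamma'^2\mathcal A+1/64)\theta_j$. By (6) and the hypothesis on $\gamma$, this is at most $\theta_j/32$. The induction is complete.

**The norm.** Divide (7) by $\theta_j$ and sum, using $\theta_j\ge\theta_{j+1}$. This gives $\sum_j\omega_j^2/\theta_j\le C\ell$. In each step,

$$\frac{\|\psi_j\|}{\|\psi_{j+1}\|}\ge1-\Lambda-\|\phi\|-\|\phi'\|\ge\exp\big(-2(\Lambda+\|\phi\|+\|\phi'\|)\big),$$

and $\|\phi\|\le\gamma'(\omega^2+3a^2)/\theta$. Therefore, by (6),

$$\log\frac{\|\psi_t\|}{\|\psi_0\|}\le\frac1{16}\sum_{j\le t}\theta_j+2\gamma'(C\ell+3\mathcal A)+2\ell\le\frac{\Sigma_t}8+C\ell.$$

The lemma follows from $\|y_0\|\ge\theta_0\|\psi_0\|$ and $\|\psi_t\|=1/\theta_t\ge1/\theta_0$. □

### B.3. Proof for Lemma 3

Two auxiliary lemmas are needed. Let $F_t=\mathsf N\circ f_t$. For $0<\theta\le1/2$, let

$$\|\xi\|_\theta^2=\|\xi\|^2+\|W^{1/2}\xi\|^2/\theta.$$

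**Lemma 7.** *There is $r_1>0$, depending only on $r$, such that the following holds for $\gamma\le c$. Let $u$ be a real unit vector with $e(u)\le\min(\theta,e_*)$, and put $\beta=\theta+\|h(u)\|^2/\theta$. Then $F_t$ is holomorphic at every $w\in\mathcal M_{\mathbb C}$ with $\|w-u\|_\theta\le r_1$, and*

$$\|F_t(w)-F_t(u)\|_\theta\le(1+C\beta)\|w-u\|_\theta.$$

*Proof.* Drop the index $t$. Put $\xi=w-u\ne0$, $X=\|\xi\|_\theta$ and $Y=\|W\xi\|/\sqrt\theta$. Note that $\theta\le\beta\le3/2$ and

$$[\xi]\le\sqrt\theta\,(Y+\sqrt{2\beta}X).$$

The spectral theorem gives $\|G\xi\|_\theta^2\le X^2-Y^2$. By Lemma 6,

$$\begin{aligned}\|f(w)-f(u)\|_\theta^2&\le X^2-Y^2+C\gamma\Big(X+\frac Y{\sqrt\theta}\Big)[\xi]+\frac{C\gamma^2[\xi]^2}\theta\\&\le(1+C\beta)X^2-Y^2/2.\end{aligned}$$

Hence $\|f(w)-f(u)\|_\theta\le(1+C\beta)X-Y^2/(4X)$.

On $\mathcal M_{\mathbb C}$ we have

$$f^\top f=(1-e)^2+2(1-e)w^\top\zeta+(h+\zeta)^\top(h+\zeta).$$

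By Lemma 6, this scalar changes by at most $C[\xi]$ between $u$ and $w$. By (5), $\mu=(f^\top f)^{-1/2}$ is then holomorphic for small $r_1$, with $|\mu(w)-\mu(u)|\le C[\xi]$ and $0<\mu(u)\le1+C\beta$.

Since $e(f(u))\le\theta$, we also have $\|f(w)\|_\theta\le\|f(u)\|_\theta+CX\le C$. Consequently,

$$\|F(w)-F(u)\|_\theta\le(1+C\beta)X-\frac{Y^2}{4X}+C\sqrt\theta\,Y.$$

The last two terms sum to at most $C^2\theta X$, which proves the claim. □

For a compact interval $I$, let $D_I$ be the open complex disc with the same center and radius $2|I|$.

**Lemma 8.** *Let $\varphi$ be holomorphic on $D_I$, with values in a complex inner product space and $\|\varphi\|\le\Gamma$, where $\Gamma\ge1$. Call an interval $J\subset I$ small if $D_J\subset D_I$ and $\varphi(D_J)$ has diameter at most $1$. Then:*

1. *$I$ is covered by $C\Gamma$ small intervals.*
2. *$\{z\in I:\|\varphi(z)\|\le3\}$ is covered by $C\log^3(4\Gamma)$ small intervals.*

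*Proof.* Take $I=[-1,1]$. The first claim follows from $\|\varphi'\|\le\Gamma/2$ on $|z|\le2$.

Let $P$ be the Taylor polynomial of $\varphi$ of degree $k=\lceil\log_2(4\Gamma)\rceil$. Then $\|\varphi-P\|\le1/4$ on $|z|\le2$. The set $\{z\in I:\|P(z)\|<4\}$ contains the set to be covered. It has at most $k+1$ components, because $\|P\|^2$ is a polynomial of degree at most $2k$ on $\mathbb R$.

On the closure $J_0$ of a component, Markov's inequality gives $\|P^{(j)}\|\le4(2k^2/|J_0|)^j$. Thus $P$ changes by at most $4(\exp(1/20)-1)<1/4$ within complex distance $|J_0|/(40k^2)$ of any point of $J_0$. Dividing $J_0$ into $80k^2$ equal parts produces small intervals. □

*Proof of Lemma 3.* Outside an event of probability $2p$, we have $\|g\|\le\sqrt{d/p}$ and $\|x_0\|\ge\sigma p$. Fix all coordinates of $g$ except $z=g_i$, and regard the trajectory as a function of $z$. We consider only real $z$ with $|z|\le\sqrt{d/p}$, $\|x_0\|\ge\sigma p$ and $e_0\le e_*$.

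**Windows.** Let $M\ge1$ be a large constant and $\chi\le1/4$ a small one, both chosen below. Suppose $1\le t\le T$ and $e_t>\varepsilon$. Split $[0,t]$ into consecutive windows as follows. A window starting at time $j$ has as its *level* the power of two $\theta$ with $\theta/2<e_j\le\theta$. It lasts $\lceil M/\theta\rceil$ steps, unless it is cut off at $t$.

A window is *quiet* if it has full length and $e$ decreases by at most $\chi\theta$ across it. Otherwise it is *active*.

A quiet window contributes at least $M/4$ to $\Sigma_t$. A full active window multiplies $e$ by at most $1-\chi$. The numbers of quiet and active windows therefore satisfy

$$k_q\le4\Sigma_t/M,\qquad k_a\le1+\ell/\chi.\tag{8}$$

**Growth within a window.** By Lemma 1, the quantities $\beta$ of Lemma 7 sum to at most $2M+3$ over a window. Set $\Gamma=\exp(CM)$ and $\varrho=r_1/(2\Gamma)$. The composite map of a window is then holomorphic within $\|\cdot\|_\theta$-distance $\varrho$ of its starting point. It expands distances from that point by at most $\Gamma$.

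**Quiet windows move little.** In a quiet window, $\sum\|h_j\|^2\le3\chi\theta$. Hence the Euclidean path length is at most $C\sqrt{M\chi}$, and some time $j$ in the window has $\|h_j\|\le\sqrt{3\chi}\,\theta$. For every time $l$ in the window, including its endpoints,

$$\|W^{1/2}(w_l-w_j)\|^2=e_l-e_j+e_j\|w_l-w_j\|^2+2w_l^\top h_j.$$

Thus $\|w_l-w_j\|_\theta^2\le C(M\chi+\sqrt\chi)$. Choose $\chi$, depending on $M$, so that the two endpoints are within $\|\cdot\|_\theta$-distance $\varrho$.

**Charts.** A *pattern* records $t$ and the levels and types of the windows. It determines their starting times. The levels are nonincreasing and exceed $\varepsilon$, so there are at most $4^k/\varepsilon$ patterns with a given $t$ and $k$ windows.

Fix a pattern, and let $S$ be the set of $z$ having it. Call an interval $I$ a *chart* at time $j$ and level $\theta$ if $F_{j-1}\circ\dots\circ F_0\circ\mathsf N\circ x_0$ is defined and holomorphic on $D_I$, with image of $\|\cdot\|_\theta$-diameter at most $\varrho$. We cover $S$ by charts, discarding any interval that misses $S$.

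At time $0$, the derivative of $\mathsf N\circ x_0$ is at most $C/p$ within distance $p/10$ of $S$. So intervals of length $c\varrho p\sqrt\varepsilon$ meeting $S$ are charts, and $\exp(CL)/\varrho$ of them suffice.

Let $I$ be a chart at the start of a window that ends at time $j'$. Pick $z_0\in I\cap S$ and put

$$\varphi(z)=\big(w_{j'}(z)-w_{j'}(z_0)\big)/\varrho.$$

This map is holomorphic on $D_I$, with $\|\varphi\|_\theta\le\Gamma$. If the window is quiet, the triangle inequality gives $\|\varphi\|_\theta\le3$ on $I\cap S$. By Lemma 8, $I\cap S$ is covered by $CM^3$ charts at time $j'$ if the window is quiet, and by $C\Gamma$ charts if it is active.

Passing to the next level $\theta'$ costs a further factor $C\sqrt{\theta/\theta'}$, by the first part of Lemma 8. The square roots telescope. Hence $S$ is covered at time $t$ by at most

$$n_S=\varrho^{-1}\exp(CL)\,(CM^3)^{k_q}(C\Gamma)^{k_a}$$

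charts, where $C$ does not depend on $M$.

**From charts to probability.** On each chart, Cauchy's estimate gives $\int_I\|w_t'(z)\|\,dz\le1$. So the set of $z\in S$ with

$$\|w_t'(z)\|>n_S\,8^k\,dT/(\varepsilon p)$$

has measure at most $\varepsilon p/(8^kdT)$. The sum of these measures over all patterns is at most $p/d$. The Gaussian density is below $1$. Fubini's theorem and a union bound over $i$ therefore leave an exceptional event of probability at most $p$.

Choose $M$ so that $4\log(8CM^3)/M\le1/8$. By (8), outside the exceptional events,

$$\|\partial w_t/\partial g_i\|\le\exp\big(\Sigma_t/8+C(L+\log T)\big).$$

The same bound holds at all earlier times. Finally,

$$x_t=\|x_t\|w_t,\qquad\log\|x_t\|=\log\|x_0\|+\sum_{j<t}\log\|f_j(w_j)\|.$$

By (5) and Lemma 6, the derivative of $\log\|x_t\|$ is at most $1/p+C\sum_{j<t}\|\partial w_j/\partial g_i\|$ in absolute value. The lemma follows after enlarging $C$. □

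### B.4. Proof for Theorem 1

*Proof.* Condition on the errors. Let $C_0$ be a large constant and $T=\lceil C_0L/\varepsilon\rceil$. Suppose that the conclusion of Lemma 3 holds, that $e_0\le e_*$, and that $e_T>\varepsilon$.

Since $e_j$ is nonincreasing, some $t\le T$ has $C_0L\le\Sigma_t\le C_0L+1$ and $e_t>\varepsilon$. If $\gamma^2L$ is small enough in terms of $C_0$, Lemma 2 applies. With Lemma 1 and $\|x_0\|\le1+\sqrt{d/p}$, it gives

$$\max_i\frac{\|\partial x_t/\partial g_i\|}{\|x_t\|}\ge\frac{\sigma\|\nabla_{x_0}(v^\top x_t)\|}{\sqrt d\,\|x_t\|}\ge\exp(\Sigma_t/4-CL).$$

Comparison with Lemma 3 yields $C_0L/8\le C(L+\log C_0)$, which is false for large $C_0$. So the failure probability is at most $3p$. Replacing $p$ by $p/3$ completes the proof, and larger $T$ are covered by monotonicity. □

### B.5. Proof for Theorem 2

The errors will move each direction away from the large eigenvalues before it has time to grow much.

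*Proof.* **The matrix.** Let $q=\lceil15/\gamma\rceil$, $k=\lfloor\log d/(60q^2)\rfloor$ and $J=kq$. By hypothesis, $k$ is large. Take a rooted tree of depth $J$ in which a vertex at depth $i<J$ has two children if $q$ divides $i+1$, and one child otherwise. Assign to depth $i$ the rate and period

$$r_i=2^{-i/q},\qquad P_i=2q\,2^{\lfloor i/q\rfloor},$$

so that $q<P_ir_i\le2q$.

Put $T=q^22^{k-1}$ and $\Gamma=\exp(6kq^2)$. The tree has at most $(q+1)2^k\le T$ vertices, and $T\le\Gamma\le d^{1/10}$. Identify the vertices with coordinates spanning a subspace $\mathcal V$. Let $H$ be diagonal, with entry $r_i$ at vertices of depth $i$ and zero on $\mathcal V^\perp$. Set $G=(I+H)/2$.

**The schedule.** Time ranges over all integers. Each non-leaf vertex of depth $i$ has *downward slots* of $P_i/2$ steps, recurring with period $P_i$ and assigned to its children in turn. These are the children's *upward slots*, which therefore recur with period $P_{i+1}$.

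The root's slots are placed arbitrarily. At any other non-leaf vertex, a downward slot begins when an upward slot ends. Each slot occupies at most half of that vertex's period, so the two kinds alternate without overlap. Thus the edges in use at any time are disjoint.

Define $M_t$ on $\mathcal V$ as follows. On the plane of an edge in use between depths $i$ and $i+1$, it is $1+r_i$ times the rotation by $\pi/P_i$. On the other coordinates it equals $I+H$. On each such plane,

$$\|M_t-I-H\|\le2\pi/P_i+r_i-r_{i+1}\le(2\pi+1)r_i/q\le\gamma r_{i+1}.$$

Set $B_t=(M_t-I-H)H^{-1}$ on $\mathcal V$ and $B_t=0$ on $\mathcal V^\perp$. Then $\|B_t\|\le\gamma$.

**Products of the $M_t$.** Each slot exchanges two coordinate axes by a quarter turn. The matrices $M_t$ therefore transport a complete family of mutually orthogonal lines in $\mathcal V$, stretching each line separately.

Because slots alternate, each line makes successive passes from the root to a leaf and from a leaf to the root. A pass consists of $J$ waits and $J$ crossings. A wait at depth $i$ lasts at most $P_i$ steps and stretches by at most $\exp(2q)$. A crossing stretches by at most $\exp(q)$.

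The $q$ deepest crossings alone take $T$ steps. So any $T$ consecutive steps meet at most two passes, and

$$\|M_{t-1}\cdots M_s\|\le\exp(6qJ)=\Gamma\qquad(0\le s\le t\le T).$$

**The trajectory.** Start at $x_0=g$. With probability at least $0.9$, we have $\|g_{\mathcal V}\|^2\le20T$ and $\|g_{\mathcal V^\perp}\|^2\ge d/2$. The component of $2^tx_t$ in $\mathcal V^\perp$ is constant. Its component $y_t$ in $\mathcal V$ satisfies

$$y_{t+1}=(M_t-\rho_tB_t)y_t,\qquad\rho_t=w_t^\top Hw_t.$$

Let $t\le T$, and suppose that $\rho_j\le d^{-1/5}\le1/(T\Gamma)$ for all $j<t$. Variation of constants gives

$$\|y_l\|\le\Gamma\|y_0\|+T^{-1}\sum_{j<l}\|y_j\|\qquad(l\le t).$$

Hence $\|y_t\|\le3\Gamma\|y_0\|$, and

$$\rho_t\le360\,\Gamma^2T/d\le360\,d^{-7/10}\le d^{-1/5}.$$

By induction, $e_t=(1-\rho_t)/2>1/4$ for all $t\le T$. Finally,

$$T\ge\frac{2^{k-1}}{60(k+1)}\log d\ge2^{k/2}\log d\ge d^{c\gamma^2}\log d.\qquad□$$

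## C. Proof for Section 4

### C.1. Proof for Lemma 4

*Proof.* Write $e=e(\tilde w)$ and $h=h(\tilde w)$. On $\Omega$ we have $|e|\le c_1^2$, $\|h\|\le3c_1$ and $\|V\tilde w\|\le\|W\tilde w\|\le c_1$. Define $\mu=1-(1-e)^{1/m}$. Then $m|\mu|\le2c_1^2$ and

$$h=\big((I-V)^m-(1-\mu)^m\big)\tilde w.$$

**A multiplier bound.** For $x\in[0,1]$,

$$|(1-x)^m-(1-\mu)^m|\ge\tfrac14\min(1,m|x-\mu|).$$

If $mx\ge1/2$, this follows from $(1-x)^m\le0.61$. Otherwise, $(1-z)^{m-1}$ stays within $0.65$ of $1$ on the segment from $\mu$ to $x$, and we integrate along that segment.

Let $\mathcal O$ be the complex $2/m$-neighborhood of $[0,1]$. For a polynomial $q$, Cauchy's estimate gives $|q(x)-q(\mu)|\le2\sup_{\mathcal O}|q|\cdot\min(1,m|x-\mu|)$. Therefore

$$\|q(V)\tilde w-q(\mu)\tilde w\|\le8\sup_{\mathcal O}|q|\cdot\|h\|.\tag{9}$$

**The local recursion.** Put $\mu_j=w_j^\top Vw_j$. The tangent step in (2) is $\xi_j=\mu_jw_j-Vw_j+b_j$, where

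$$b_j=\eta P_{w_j}(E-\tilde w^\top E\tilde w)(w_j-\tilde w).$$

If $\|w_j\|\le3$, then $\|b_j\|\le Cc_1\|w_j-\tilde w\|/m$. This is the complex counterpart of Lemma 4 of Huang & Pan (2020).

Let $\vartheta_j=\sqrt{\xi_j^\top\xi_j}$, $t_j=\tan(\vartheta_j)/\vartheta_j$ and $\kappa_j=t_j/(1+t_j\mu_j)$. Define scalars by $s_0=1$ and $s_{j+1}=s_j/((1+t_j\mu_j)\cos\vartheta_j)$. The vectors $x_j=s_jw_j$ satisfy

$$x_{j+1}=(I-\kappa_jV)x_j+s_j\kappa_jb_j.$$

With $\pi_j(z)=\prod_{i<j}(1-\kappa_iz)$, this gives

$$x_j=\pi_j(V)\tilde w+\sum_{i<j}\Big(\prod_{i<l<j}(I-\kappa_lV)\Big)s_i\kappa_ib_i.\tag{10}$$

If $|\kappa_i-1|\le1/2$, $x\in[0,1]$ and $|z-x|\le2/m$, then

$$|1-\kappa_ix|\le1-x/2,\qquad|1-\kappa_iz|\le\exp(-x/2+3/m).\tag{11}$$

**Claim 1.** We prove by induction that $\|w_j-\tilde w\|\le C_2\|h\|$ and $|s_j-1|\le1/10$. Here $C_2$ is a large absolute constant, and $c_1$ is chosen small afterwards.

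Assume these bounds before time $j$. For $i<j$, the quantities $\|Vw_i\|$, $|\mu_i|$ and $\|\xi_i\|$ are $O(C_2c_1)$. So $\kappa_i$ and $s_{i+1}/s_i$ are within $1/10$ of $1$. By (9)–(11),

$$\|x_j-\pi_j(\mu)\tilde w\|\le C(1+c_1C_2)\|h\|,\qquad\pi_j(\mu)=1+O(c_1^2).$$

Thus $s_j^2=x_j^\top x_j=1+O(c_1)$. Since $s_j$ is close to $s_{j-1}$, it is the principal root, and $w_j=\mathsf N(x_j)$. As $\mathsf N(\pi_j(\mu)\tilde w)=\tilde w$, we obtain

$$\|w_j-\tilde w\|\le C(1+c_1C_2)\|h\|\le C_2\|h\|.$$

**Claim 2.** Let $E=0$. Then

$$|\kappa_j-1|\le C(|\mu_j|+\|\xi_j\|^2)\le C\|V^{1/2}x_j\|^2.$$

By (11), $\|x_{j+1}\|^2\le\|x_j\|^2-\frac12\|V^{1/2}x_j\|^2$. Hence $\sum_j|\kappa_j-1|\le C$.

Let $q(z)=\pi_m(z)-(1-z)^m$. Replacing one factor at a time and using (11),

$$\sup_{\mathcal O}|q|\le C\max_{x\in[0,1]}(x+2/m)\exp(-(m-1)x/2)\le C/m.$$

By (9) and the identity $(1-e)\tilde w=G\tilde w-h$,

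$$x_m=G\tilde w+q(\mu)\tilde w+O(\|h\|/m)=\frac{\pi_m(\mu)}{1-e}\,G\tilde w+O(\|h\|/m).$$

The scalar factor is close to $1$, so normalization proves the claim.

**Claim 3.** On $[0,1]$, (11) gives

$$x|\pi_m(x)|^2\le\min(x,1/m)\le\tfrac2m\big(1-(1-x)^m\big).$$

It also gives $\|V^{1/2}\prod_{i<l<m}(I-\kappa_lV)\|\le C/\sqrt{m-i}$. For real $\tilde w$, Claim 1 implies $\|b_i\|\le C\|h\|/m\le C\sqrt e/m$. Substituting these bounds in (10) yields $\|V^{1/2}x_m\|\le C\sqrt{e/m}$. □

### C.2. Proof for Lemma 5

*Proof.* The set $\mathcal U$ of Definition 1 lies in $\Omega$. Put $E_k=A_k-\hat A$. For $\tilde w\in\Omega$ and complex $z$ with $|z|\le c_1/(\tau\nu)$, let

$$w^k(z)=\Phi(\tilde w,zE_k).$$

By Lemma 4, all these vectors are within $D=C\|h(\tilde w)\|$ of $\tilde w$, and $D$ is small.

**The merged vector is holomorphic.** Denote it by $\Psi(\tilde w,z)$. We check that $\Psi$ is holomorphic and $\|\Psi-\tilde w\|\le CD$.

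- For Option I this is immediate once the selected index is fixed.
- For Option II, all signs are positive at real points. The rule is therefore $\mathsf N(\frac1K\sum_kw^k)$, which has both properties.
- For Option III, (4) gives by induction $\|\bar w_k-\tilde w\|\le(1-\frac1k)2D+\frac1k(D+CD^2)\le2D$. So every step is holomorphic.

**The size of the error.** Cauchy's estimate in $z$ gives

$$\|\Psi(\tilde w,1)-\Psi(\tilde w,0)\|\le C\tau\nu\|h(\tilde w)\|.$$

At $z=0$ all outputs coincide, so $\Psi(\tilde w,0)=\Phi(\tilde w,0)$. At coinciding inputs, the derivative of Option II is the arithmetic mean of the tangent variations. By (4), the same holds for Option III. For these two options,

$$\partial_z\Psi(\tilde w,0)=D_E\Phi(\tilde w,0)\Big[\frac1K\sum_kE_k\Big]=0,$$

and Cauchy's estimate improves to $C(\tau\nu)^2\|h(\tilde w)\|$.

Now define

$$\zeta_s(\tilde w)=\sqrt{\tilde w^\top G^2\tilde w}\,\big(\Psi(\tilde w,1)-\mathsf N(G\tilde w)\big).$$

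At real points, $G\tilde w+\zeta_s(\tilde w)$ is a positive multiple of $\Psi(\tilde w,1)$. The stated bounds on $\gamma$ follow from Claim 2 of Lemma 4.

**The objective value.** For every option, $\tilde w_{s+1}=\sum_k\beta_kw^k$ with $\beta_k\ge0$. Since $\tilde w_s^\top w^k\ge1/2$, we have $\sum_k\beta_k\le2$. Claim 3 of Lemma 4 gives $\|V^{1/2}\tilde w_{s+1}\|^2\le Ce(\tilde w_s)/m$. Dividing by $\eta$ completes the proof. □

### C.3. Proof for Theorem 3

*Proof.* **The starting point.** By (1),

$$u^\top\hat Au\ge u^\top A_1u-\nu\ge v^\top A_1v-\nu\ge\lambda-2\nu.$$

With probability at least $1-p/2$, we have $\|\sigma g\|^2\le\nu/(4\bar\lambda)$. In that case $\|u+\sigma g\|\ge1/2$ and $\lambda-\tilde w_0^\top\hat A\tilde w_0\le16\nu$. Since $W\preceq\tau(\lambda I-\hat A)$, we get $e(\tilde w_0)\le16\tau\nu\le e_*$ for small $c$.

**The gap-free bound.** By Lemma 5 and the parameter choices, $\gamma\le Cc/\sqrt{\bar L}$ for every option. Apply Theorem 1 with $\bar x=u$, failure probability $p/2$ and accuracy $\tau\varepsilon/C$.

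Its logarithmic factor satisfies $L\le C(\bar L+\log(1/c))$. Hence $\gamma^2L\le Cc^2(1+\log(1/c))$, and its hypothesis holds for small $c$. With probability at least $1-p$, we therefore have $e(\tilde w_s)\le\tau\varepsilon/C$ after

$$O\big(\bar L/(\tau\varepsilon)\big)=O\big(\nu\bar L^{1+\alpha}/\varepsilon\big)$$

epochs. The last claim of Lemma 5 gives the first conclusion.

**The linear rate.** Let $0<\delta\le\nu$ and $\varepsilon=\delta/4$. The eigengap of $G$ is

$$\delta_G=1-(1-\eta\delta)^m\ge\tau\delta/2.$$

After the first phase, $e(\tilde w_s)\le\tau\delta/4\le\delta_G/2$. Since $W^2\succeq\delta_GW$,

$$\|h(\tilde w_s)\|^2\ge\big(\delta_G-e(\tilde w_s)\big)e(\tilde w_s)\ge\delta_Ge(\tilde w_s)/2.$$

Lemma 1 then gives $e(\tilde w_{s+1})\le(1-\delta_G/6)\,e(\tilde w_s)$. The second conclusion follows from $1-(v^\top\tilde w_s)^2\le e(\tilde w_s)/\delta_G$. □
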